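# How Far Can Three-Point Search Be Improved? Non-Convex Lower Bounds for General Sampling Distributions and Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many function values are needed to find a point where a smooth non-convex function on $\mathbb R^d$ has a gradient of norm at most $\varepsilon$. Gorbunov et al. gave upper bounds for the three-point method `SMTP` and for its importance sampling variant. We prove lower bounds for all randomized algorithms with exact function values. Let $L$ be the smoothness constant, $\Delta$ the initial gap and $T=L\Delta/\varepsilon^2$.

In the Euclidean norm the complexity is $\Theta(dT)$, with absolute constants, for every $d\ge10$ and every $T$ above an absolute constant. This was previously known when $d\gtrsim T\log T$. For any sufficiently spread-out distribution of directions $s$ and small $\varepsilon$, the complexity in the norm $\mathbf E|\langle\cdot,s\rangle|$ is $(\mathbf E\|s\|_2)^2T$ up to a factor $O(\ln^2d)$.

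Under coordinate-wise smoothness the complexity in the $\ell_1$-norm is $\Theta((\sum_i\sqrt{L_i})^2\Delta/\varepsilon^2)$ for small $\varepsilon$, provided that the nine largest terms carry at most half of the sum. This last bound holds even if each query reveals all derivatives.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ is $L$-smooth, possibly non-convex, and satisfies $f(0)-\inf f\le\Delta$. An algorithm sees values of $f$ and must return $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ in a prescribed norm. We write $T=L\Delta/\varepsilon^2$.

**Three-point methods.** The method `STP` of Bergou, Gorbunov and Richtárik [1] draws a direction $s$ from a distribution $\mathcal D$. It keeps the best of the current point and two trial points along $\pm s$. Gorbunov et al. [6] added heavy ball momentum and called the result `SMTP`. Their guarantee is measured in a norm $\|\cdot\|_{\mathcal D}$ adapted to $\mathcal D$. Thus each distribution raises its own question: can any derivative free method make this norm of the gradient small much faster?

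**Lower bounds.** With gradients, $\Theta(T)$ queries are necessary and sufficient in high dimension (Carmon et al. [4]). With exact values, Xia and Yuan [14] proved the randomized lower bound $\Omega(dT)$ for $d\ge CT\log(2+T)$; see also Table 1 of [11]. Peng, Tang and Jia [11] proved $\Omega(dT)$ for deterministic algorithms when $T\le d/\log(ed)$. Their bound also allows directional derivatives, and they leave its randomized version open. These results do not apply when $d$ is fixed and $\varepsilon\to0$.

Hard functions in fixed dimension hide a descending path. This idea is used by Vavasis [13], Bubeck and Mikulincer [3], and Hollender and Zampetakis [7]. The closest work of this kind is the recent preprint [15] on the optimality of gradient descent in fixed dimension. A lower bound for gradient oracles cannot contain the factor $d$, because gradient descent needs only $O(T)$ queries.

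**Importance sampling.** Suppose that the partial derivatives have coordinate-wise Lipschitz constants $L_i$. Nesterov [10] analyzed coordinate descent with probabilities depending on the $L_i$. Bibi et al. [2] transferred this idea to `STP`, including the choice $p_i\propto\sqrt{L_i}$. The non-convex bound displayed in [6] for `SMTP_IS` is $2\Delta d\sum_iL_i/\varepsilon^2$ in the $\ell_1$-norm. Lee and Sidford [8] proved a lower bound for strongly convex functions and methods restricted to coordinate updates.

**Contributions.** Table 1 summarizes our results.

- **A tight bound for every $d\ge10$.** We prove that $\Omega(dT)$ queries are necessary, with no relation required between $d$ and $T$. The bound allows randomization and directional derivatives, so it also answers the question in [11].
- **Near-optimality in the norm of the sampling distribution.** For every sufficiently spread-out $\mathcal D$ and small $\varepsilon$, a reweighted three-point search is optimal in $\|\cdot\|_{\mathcal D}$ up to $O(\ln^2d)$. The logarithm disappears for isotropic distributions on the sphere. The result extends to non-degenerate norms of cotype 2.
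- **Optimal importance sampling.** For small $\varepsilon$, square-root sampling is optimal in the $\ell_1$-norm up to a constant, unless nine coordinates dominate. It remains optimal against methods that see all derivatives.

| Smoothness | Norm | Upper bound | Lower bound | Theorem |
|---|---|---|---|---|
| $L$-smooth | $\ell_2$ | $dT$ | $dT$ | 3.1 |
| $L$-smooth | cotype 2 with constant $\kappa$ | $\Gamma T$ | $\Gamma T/(\kappa^4\ln^2d)$ | 3.2 |
| $L$-smooth | norm of $\mathcal D$ | $w^2T$ | $w^2T/\ln^2d$ | 3.3 |
| coordinate-wise | $\ell_1$ | $(\sum_{i\ge1}\sqrt{L_i})^2\Delta/\varepsilon^2$ | $(\sum_{i\ge10}\sqrt{L_i})^2\Delta/\varepsilon^2$ | 4.1 |

*Table 1. Query complexity up to absolute constants, for $d\ge10$ and small $\varepsilon$. Here $\Gamma$ is defined in (3), $w=\mathbf E\|s\|_2$ and $L_1\ge\dots\ge L_d$. The middle rows need the non-degeneracy conditions of their theorems. All upper bounds are attained by three-point methods.*

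## 2 Notation and Definitions

The letters $c,C$ denote positive absolute constants that may change from line to line. In a statement, they mean that suitable constants exist. We do not optimize them.

**Assumption 2.1.** The function $f$ satisfies $\|\nabla f(x)-\nabla f(y)\|_2\le L\|x-y\|_2$ for all $x,y$, and $f(0)-\inf f\le\Delta$.

We use three exact oracles.

- The *value oracle* returns $f(x)$.
- The *directional oracle* returns $f(x)$ and $\langle\nabla f(x),v\rangle$ for a chosen $v$.
- The *local oracle* returns the germ of $f$ at $x$. This determines every derivative that exists at $x$.

Algorithms are measurable, adaptive and randomized. They may query any point and may output a point that they have not queried.

Fix a function class and a norm. Let $N_{\rm val}$, $N_{\rm dir}$ and $N_{\rm loc}$ be the least query budgets that achieve $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$ on every function in the class. Then $N_{\rm loc}\le N_{\rm dir}\le N_{\rm val}$.

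The oracle of [11] returns a value and $k$ directional derivatives at cost $1+k$. The directional oracle simulates it at no greater cost.

## 3 Lower Bounds for Stochastic Momentum Three Points (`SMTP`)

In this section the function class is given by Assumption 2.1. The analysis in [1, 6] connects a norm to a distribution as follows.

**Assumption 3.1.** The moment $\gamma_{\mathcal D}=\mathbf E_{s\sim\mathcal D}\|s\|_2^2$ is finite. For some $\mu_{\mathcal D}>0$ and all $g$, we have $\mathbf E_{s\sim\mathcal D}|\langle g,s\rangle|\ge\mu_{\mathcal D}\|g\|$.

Theorem 3.1 of [6] concerns `SMTP` with a tuned constant stepsize. It shows that a point $\bar z$ chosen uniformly from the first $K$ iterates satisfies

$$\mathbf E\|\nabla f(\bar z)\|\le\sqrt{\frac{2L\Delta\gamma_{\mathcal D}}{\mu_{\mathcal D}^2K}}.\tag{2}$$

For a given norm, define

$$\Gamma=\inf\frac{\gamma_{\mathcal D}}{\mu_{\mathcal D}^2},\qquad b=\max_{\|x\|_2=1}\|x\|,\tag{3}$$

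where the infimum is over all pairs $(\mathcal D,\mu_{\mathcal D})$ satisfying Assumption 3.1. Each iteration uses two values, so Markov's inequality gives

$$N_{\rm val}\le C\,\Gamma T\qquad\text{whenever }\Gamma T\ge1.\tag{4}$$

All our lower bounds follow from one construction. Proofs are in the supplementary material.

**Lemma 3.1 (Key lemma).** *Let $d\ge10$ and $T\ge C$. There is a random function satisfying Assumption 2.1 with the following property. Every algorithm that makes at most $c\,dT$ directional queries, or at most $c\,T$ local queries, has $\|\nabla f(\hat x)\|_2>\varepsilon$ with probability at least $1/2$.*

The statement about local queries is a fixed-dimensional bound of the kind studied in [15], and we do not claim its exponent as new. The new part is the factor $d$, uniformly in $d$ and $T$.

The construction treats one coordinate as time. The function decreases with time at the bottom of a moving well and increases with time outside it. Small gradients occur only at the end of the well's route. After each random move of the well, finding it again takes order $d$ linear measurements.

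The obstacle is that after $T$ moves the well has depth of order $T$. Smoothness then forces a width of order $\sqrt T$, and such a wide well can be followed in long strides. We therefore leave the accumulated depth in a wide room with a flat floor, and continue with a shallow, narrow well on that floor. The rooms are nested recursively in the same $d-1$ coordinates, and the losses at all levels have a bounded sum.

### 3.1 Euclidean Case

**Theorem 3.1.** *For the Euclidean norm, every $d\ge10$ and every $T\ge C$,*

$$c\,dT\le N_{\rm dir}\le N_{\rm val}\le C\,dT.$$

The lower bound is Lemma 3.1. The upper bound is (4) for Gaussian directions, where $\gamma_{\mathcal D}/\mu_{\mathcal D}^2=\pi d/2$. Hence no momentum, stepsize rule or other use of function values improves this worst-case rate by more than a constant.

### 3.2 Case of Cotype 2 Norms

A norm has *cotype 2 with constant $\kappa\ge1$* if

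$$\mathbf E\Big\|\sum_ig_ix_i\Big\|\ge\frac1\kappa\Big(\sum_i\|x_i\|^2\Big)^{1/2}$$

for every finite family $(x_i)$, where the $g_i$ are independent standard Gaussians. The $\ell_p$-norms and Schatten $p$-norms with $1\le p\le2$ have this property with an absolute constant [12].

**Theorem 3.2.** *Suppose that the norm has cotype 2 with constant $\kappa$ and that $\Gamma\ge C\kappa^2b^2$. If $\Gamma T\ge C\kappa^4d\ln^2d$, then*

$$\frac{c\,\Gamma T}{\kappa^4\ln^2d}\le N_{\rm dir}\le N_{\rm val}\le C\,\Gamma T.$$

One always has $\Gamma\ge b^2$, and $\Gamma/b^2$ acts as an effective dimension. Some condition on it is needed. On the line, values and derivatives find a stationary point in $O(\log T)$ queries [5].

### 3.3 Case of a Given Distribution

Let $\mathcal D$ have a finite second moment and a support spanning $\mathbb R^d$. Guarantee (2) is strongest for the norm

$$\|g\|_{\mathcal D}=\mathbf E_{s\sim\mathcal D}|\langle g,s\rangle|,$$

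for which $\mu_{\mathcal D}=1$. Put $w=\mathbf E\|s\|_2$. Let $\mathcal D^\star$ be the law of $s/\|s\|_2$ after reweighting $\mathcal D$ by $\|s\|_2/w$.

**Theorem 3.3.** *For the norm $\|\cdot\|_{\mathcal D}$ the following hold.*

1. *We have $\Gamma=w^2$, and $\mathcal D^\star$ attains the infimum in (3).*
2. *If $b\le cw$ and $w^2T\ge Cd\ln^2d$, then $N_{\rm dir}\ge c\,w^2T/\ln^2d$.*
3. *If $b\le\rho w/\sqrt d$, $d\ge C\rho^2$ and $w^2T\ge Cd$, then $N_{\rm dir}\ge c\,w^2T/\rho^2$.*

Thus the factor $\mathbf E\|s\|_2^2$ in [6] can be replaced by $(\mathbf E\|s\|_2)^2$. Under the conditions of item 2, at most a factor $O(\ln^2d)$ can be gained after that. Item 3 applies with $\rho=1$ to every distribution on the unit sphere with $\mathbf E\,ss^\top=I/d$, once $d\ge C$ and $T\ge Cd$.

## 4 Lower Bounds for Three Points with Importance Sampling (`SMTP_IS`)

We now replace Assumption 2.1 by its coordinate-wise version.

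**Assumption 4.1.** The function $f$ is differentiable and $f(0)-\inf f\le\Delta$. For given $L_1\ge\dots\ge L_d>0$ and all $x,h,i$,

$$|\nabla_if(x+he_i)-\nabla_if(x)|\le L_i|h|.$$

This implies the one-sided inequality assumed in [6], so our lower bound also applies to their class. For $1\le q\le2$ put

$$\Lambda_q=\Big(\sum_{i=1}^dL_i^{q/2}\Big)^{2/q},\qquad\Lambda_q^-=\Big(\sum_{i=10}^dL_i^{q/2}\Big)^{2/q}.$$

**Theorem 4.1.** *Let $d\ge10$, $1\le q\le2$ and $\Lambda_q^-\Delta/\varepsilon^2\ge C$. For the $\ell_q$-norm under Assumption 4.1,*

$$c\,\frac{\Lambda_q^-\Delta}{\varepsilon^2}\le N_{\rm loc}\le N_{\rm val}\le C\,\frac{\Lambda_q\Delta}{\varepsilon^2}.$$

*The upper bound is attained by `SMTP_IS` with zero momentum and $p_i\propto L_i^{q/2}$. If the first nine terms carry at most half of $\sum_iL_i^{q/2}$, the bounds agree up to an absolute constant.*

For such profiles, a full gradient is worth only a constant number of function values in the worst case.

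The theorem also determines the slack in the factor $d\sum_iL_i$ displayed in [6]. For example, take twenty constants equal to $1$ and the others equal to $d^{-2}$. The optimal factor is then of constant order, whereas $d\sum_iL_i\ge20d$.

## 5 Conclusion

The Euclidean non-convex rate of three-point search is optimal up to an absolute constant for all $d\ge10$ and $T\ge C$. After reweighting, and under the stated conditions, its rates for general distributions and importance sampling are optimal up to $O(\ln^2d)$ and a constant, respectively. We have not determined whether the logarithm in Theorems 3.2 and 3.3 is necessary. Convex objectives and dimensions below ten are not treated here.

---

# Supplementary Material

## A Preliminaries

In Appendices A–C, points of $\mathbb R^d$ are written $(t,x)\in\mathbb R\times\mathbb R^n$, where $n=d-1\ge9$.

**The bump.** Let $S(v)=10v^3-15v^4+6v^5$, so that $S'(v)=30v^2(1-v)^2$. Define $B:\mathbb R^n\to[0,1]$ by

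$$B(x)=\begin{cases}1,&\|x\|_2\le1/2,\\1-S(2\|x\|_2-1),&1/2\le\|x\|_2\le1,\\0,&\|x\|_2\ge1.\end{cases}$$

This function is $C^2$ and radially non-increasing. Its gradient and the operator norm of its Hessian are bounded independently of $n$. The ratio $S/S'$ is bounded where $0<S\le3/4$. Therefore

$$B(x)\ge1/4\quad\Longrightarrow\quad1-B(x)\le C\|\nabla B(x)\|_2.\tag{5}$$

**The scales.** Let $Q_*$ be a large absolute constant. Given $Q\ge Q_*$, choose an integer $J\ge0$ and $Q_0\in[Q_*,Q_*^{6/5})$ such that the sequence $Q_{j+1}=Q_j^{6/5}$ has $Q_J=Q$. Put

$$r_j=Q_j^{3/5},\qquad R_j=Q_j^{4/5}.$$

Then $r_j^2=Q_{j+1}$. For $j\ge1$ put $k_j=\lfloor Q_j/Q_{j-1}\rfloor=\lfloor Q_j^{1/6}\rfloor$, and note that

$$r_{j-1}=Q_j^{1/2}\ <\ r_j\ <\ R_{j-1}=Q_j^{2/3}\ <\ R_j.\tag{6}$$

For each fixed $a>0$, the sum $\sum_{j\ge0}Q_j^{-a}$ tends to zero as $Q_*\to\infty$. We take $Q_*$ so large that the finitely many such sums used below are small. In particular, consecutive terms of (6) differ by a factor of at least $4$.

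## B The Hard Function

### B.1 Passages

At each time there is one *well*, with center $y(t)$, radius $r(t)$ and depth $A(t)$. There are also finitely many *rooms*. Room $l$ has a depth $H_l(t)\ge0$ and a fixed bump $B_l$, which is a translated and dilated copy of $B$. Set

$$G(t,x)=A(t)B_0(t,x)+\sum_lH_l(t)B_l(x),\qquad B_0(t,x)=B\Big(\frac{x-y(t)}{r(t)}\Big).$$

The total depth always grows at rate two:

$$A'+\sum_lH_l'=2.\tag{7}$$

Fix a smooth non-decreasing $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. A *phase of level $j$* lasts time $R_j$. During it, one of $y,r,H_l$ moves along a segment, parametrized by $\chi(\text{elapsed time}/R_j)$. The others stay fixed, and $A$ follows (7).

A *passage of level $j$* starts with $y=0$, $r=r_j$, a prescribed depth, and no rooms of its own. It ends with $y=Y$, $r=r_j$, and no rooms of its own. Its *exit* $Y$ is uniform in the ball of radius $R_j/4$ about the origin.

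A passage of level $0$ is a single phase moving $y$ from $0$ to $Y$.

For $j\ge1$, write $k=k_j$. Draw $Z_1,\dots,Z_{k+1}$ independently and uniformly from the ball of radius $R_j/4$, and set $Y=Z_{k+1}$. The passage consists of the following steps, in which each move, increase or decrease is one phase of level $j$.

1. Increase $r$ to $R_j$.
2. Create a room with center $0$, radius $R_j$ and depth $A-Q_j$, and reset $A$ to $Q_j$. This leaves $G$ unchanged. Then decrease $r$ to $r_{j-1}$, and then move $y$ to $Z_1$.
3. For $i=1,\dots,k$:
   - (a) Run an independent passage of level $j-1$, translated by $Z_i$. If its exit is $Y_i$, the well ends at $Z_i+Y_i$.
   - (b) Move $y$ to $Z_{i+1}+Y_i$.
   - (c) Move $y$ to $Z_{i+1}$.
4. Increase $r$ to $r_j$.
5. Decrease the depth of the room from step 2 to zero, and delete the room.

Only positions are random. All times, radii and depths are deterministic. Near the ends of every phase the well is at rest and the room depths are constant, so $G$ is $C^2$. The same convention defines the germs of $G$ at the two ends of a passage.

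**Duration.** The durations satisfy $P_0=R_0$ and $P_j=k_jP_{j-1}+(2k_j+5)R_j$. Since $R_j/Q_{j-1}=Q_j^{-1/30}$,

$$\frac{P_j}{Q_j}\le\frac{P_{j-1}}{Q_{j-1}}+7Q_j^{-1/30}.$$

Hence $P_j\le2Q_j$.

**Depths.** Call a starting depth $a$ *admissible* for level $j$ if $[a,a+2P_j]\subset[Q_{j+1},5Q_{j+1}]$. The value $a=Q_{j+1}$ is admissible.

Between the reset in step 2 and the start of step 5, the well and the rooms of the subpassages have total depth in $[Q_j,5Q_j]$. Thus every subpassage starts at an admissible depth. We use only admissible starting depths from now on.

**Lemma B.1.** *In a passage of level $j$, the well and all rooms lie in the ball of radius $R_j$. At every time the following hold, with one-sided derivatives at the resets.*

1. *Each room has $H_l'\le0$. Either it is concentric with the well and at least as wide, or $B_l=1$ on the well.*
2. *We have $A\le5r^2$, $\ 0\le A'\le CA/r$ and $|A''|\le C$.*
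3. *We have $\|y'\|_2+|r'|\le C$ and $\|y''\|_2+|r''|\le C/r$.*

*Proof.* We prove containment and item 1 by induction. Level $0$ is immediate. At level $j\ge1$, the new room is concentric with the well until the move to $Z_1$. From then on, the well and the rooms of all subpassages lie within distance $R_j/4+R_{j-1}\le R_j/2$ of the origin. The bump of the new room equals $1$ there.

For items 2 and 3, every time belongs to a phase of some level, which we again call $j$. In that phase $r\le R_j$, and $y$ and $r$ change by at most $R_j$ in time $R_j$. This gives item 3.

At level $0$ and in step 1, we have $A\in[Q_{j+1},5Q_{j+1}]$ and $r\in[r_j,R_j]$. In the level-$j$ phases of steps 2–4, we have $A\in[Q_j,5Q_j]$ and $r\in[r_{j-1},R_j]$. In all these cases $r\le A\le5r^2$ and $A'=2$.

In step 5, we have $r=r_j$ and $Q_j\le A\le5Q_{j+1}=5r^2$. Moreover,

$$2\le A'\le2+\frac{CQ_{j+1}}{R_j}\le CQ_j^{2/5}\le\frac{CA}r,\qquad|A''|\le\frac{CQ_{j+1}}{R_j^2}\le C.\qquad\square$$

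### B.2 Extension to the Whole Space

Run a passage of level $J$ on $[0,P]$, where $P=P_J$, with starting depth $a=Q_{J+1}$. Precede it by a phase on $[-R_J,0]$ in which $y=0$, $A=a+2t$, and $r$ decreases from $2R_J$ to $r_J$.

Outside $[-R_J,P]$, keep $y$ and $r$ constant. Let $A'\in[0,2]$ fall smoothly to zero within distance one of this interval. Items 1–3 of Lemma B.1 remain true for all real $t$.

Define

$$F(t,x)=\theta(t)-G(t,x)+(\|x\|_2-R_J)_+^2,\qquad\theta(t)=\begin{cases}t,&t\ge-R_J,\\A(t)-a-t,&t\le-R_J.\end{cases}$$

**Lemma B.2.** *There are absolute constants $L_0,c_0>0$ such that every realization of $F$ has these properties.*

1. *$F$ is $L_0$-smooth.*
2. *$F(0,0)-\inf F\le3Q$.*
3. *$\|\nabla F(t,x)\|_2>c_0$, except possibly when $t>P$ and $\|x-Y\|_2\le r_J$.*

*Proof.* **Smoothness.** Put $u=(x-y)/r$. On $\|u\|_2\le1$, Lemma B.1 bounds the first derivatives of $u$ in $(t,x)$ by $C/r$ and the second derivatives by $C/r^2$, in operator norm. Hence the Hessian of $AB_0$ has norm at most

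$$C\big(|A''|+A'/r+A/r^2\big)\le C.$$

In the same way, a room of level $j$ contributes at most $CQ_{j+1}/R_j^2=CQ_j^{-2/5}$. At most one room of each level exists at any time, so these contributions have a bounded sum. The other two terms of $F$ are $C$-smooth.

**Gap.** We have $F(0,0)=-a$, and $G$ is at most the total depth. Therefore $F\ge-a-t$ for $t\le P$, and $F\ge t-(a+2P+2)$ for $t\ge P$. The gap is at most $P+2\le3Q$.

**Gradient.** Let $g=\|\nabla_x(AB_0)\|_2=(A/r)\|\nabla B(u)\|_2$. If $g>0$, then $x$ lies in the well. Each other term of $F$ then either has zero $x$-gradient at $x$, or is a non-decreasing function of $\|x-y\|_2$, as $-AB_0$ is. For rooms this is item 1 of Lemma B.1. For the last term of $F$, the well is centered at $0$ when $t\le0$ and lies in the ball of radius $R_J$ when $t\ge0$. Consequently

$$\|\nabla_xF\|_2\ge g.$$

Lemma B.1 also gives $B_0\le B_l\le1$ and $|A\,\partial_tB_0|\le Cg$.

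For $t\in[-R_J,P]$, equation (7) yields

$$\partial_tF=1-2B_0+\sum_l|H_l'|(B_l-B_0)-A\,\partial_tB_0.$$

If $B_0\le1/4$, then $\partial_tF\ge1/2-Cg$. If $B_0\ge1/4$, then (5) and $A'\le CA/r$ give

$$\partial_tF\le-1+A'(1-B_0)+Cg\le-1+Cg.$$

In both cases, $g\ge c$ or $|\partial_tF|\ge1/4$.

For $t<-R_J$, we have $\partial_tF=-1+A'(1-B_0)$, so the same argument applies when $B_0\ge1/4$. Otherwise $\|x\|_2>3R_J/2$. All terms are radially non-decreasing, and the last one gives $\|\nabla_xF\|_2\ge R_J$.

For $t>P$ and $x$ outside the well, $\partial_tF=1$. $\square$

## C Proof of the Key Lemma

Consider a game on a passage of level $j$ with a fixed admissible starting depth. In each round the player names a *guess* $\xi\in\mathbb R^n$ and a query with $t\in[0,P_j]$. She then receives the oracle's answer for $G$. She is never told whether a guess was correct. Let $\tau$ be the number of rounds before her first guess with $\|\xi-Y\|_2\le r_j$.

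Put $m=\lceil n/48\rceil$ for the directional oracle and $m=1$ for the local oracle. Set $M_j=mk_1\cdots k_j$, so that $M_0=m$.

**Lemma C.1.** *Every player has $\mathbf E\min(\tau,M_j)\ge\frac34M_j$.*

*Proof.* By conditioning on the random seed, we may assume that the player is deterministic. We prove the bound $(1-\delta_j)M_j$, where

$$\delta_0=1/5,\qquad\delta_j=\delta_{j-1}+CQ_j^{-1/30}.$$

For large $Q_*$, every $\delta_j$ is at most $1/4$.

**Level 0.** Reveal $\|Y\|_2$ to the player, and put $\omega=Y/\|Y\|_2$. The function $G$ depends on $Y$ only through

$$\|x-\chi Y\|_2^2=\|x\|_2^2-2\chi\langle x,Y\rangle+\chi^2\|Y\|_2^2,\qquad\chi=\chi(t/R_0).$$

A directional query is therefore answered by two inner products with $\omega$: one with $x$, and one with the spatial part of the direction. Count each guess as one more measurement.

The first $m$ guesses and the queries before them use at most $3m-2\le n/8$ adaptively chosen vectors. This also holds for the local oracle, where the only such vector is the first guess.

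Orthonormalize these vectors as they appear, and pad them to $h=\lfloor n/8\rfloor$ vectors with span $V$. Given $i$ measurements, the unmeasured component of $\omega$ is uniform on a sphere in a space of dimension $n-i$. The next measurement multiplies its expected squared length by $1-1/(n-i)$. Thus the projection of $\omega$ on $V$ has expected squared length $h/n\le1/8$.

If $\|Y\|_2\ge2r_0$ and one of the first $m$ guesses is correct, this squared length is at least $3/4$. Markov's inequality gives

$$\mathbf P(\tau<m)\le\frac16+\Big(\frac{8r_0}{R_0}\Big)^n\le\frac15.$$

**Level $j\ge1$.** As in the usual chain arguments [4], we compare runs on truncated instances. Write $k=k_j$.

For $1\le i\le k$, let *oracle $i$* answer according to $G$ at all times up to and including the end of subpassage $i$. At later times it answers according to the room of step 2 alone, which is a deterministic function. Oracle $k+1$ is the true oracle.

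Let *run $i$* be the play against oracle $i$. For $i\le k$ it depends only on $Z_1,\dots,Z_i$ and the first $i$ subpassages. Call a round of this run *lucky* if one of the following holds.

- **(α)** The query time lies in step 3(b) with index $i$, and
$$\|x-Z_i-\chi\cdot(Z_{i+1}-Z_i)-Y_i\|_2\le r_{j-1},$$
where $\chi$ is the interpolation parameter at that time.
- **(β)** The point $x$ of the query, or the guess, is within distance $R_{j-1}$ of $Z_{i+1}$.

Oracles $i$ and $i+1$ give the same answer in a round that is not lucky. Indeed, during step 3(b) they differ only on the well described in (α). Afterwards they differ only within distance $R_{j-1}$ of $Z_{i+1}$. This covers step 3(c) and subpassage $i+1$. For $i=k$ it covers steps 4 and 5, because $r_j\le R_{j-1}$.

Put $\nu_0=0$. Let $\nu_i$ be the smaller of $\nu_{i-1}+M_{j-1}$ and the number of rounds before the first lucky round of run $i$. Runs $i$ and $i+1$ agree for their first $\nu_i$ rounds. A correct guess of $Y=Z_{k+1}$ satisfies (β) in run $k$, so

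$$\nu_k\le\min(\tau,M_j).\tag{8}$$

We now bound the increments of $\nu_i$. Put $p=(4Q_j^{-2/15})^n$.

First, $Z_{i+1}$ is independent of run $i$. Hence (β) occurs in the first $M_j$ rounds with probability at most

$$2M_j(4R_{j-1}/R_j)^n=2M_jp.$$

Next, condition on $Z_1,\dots,Z_{k+1}$ and on the first $i-1$ subpassages. This fixes $\nu_{i-1}$ and the first $\nu_{i-1}$ rounds of run $i$, while subpassage $i$ keeps its law. Hence (α) occurs in these rounds with probability at most

$$M_j(4r_{j-1}/R_{j-1})^n\le M_jp.$$

Under the same conditioning, the later rounds of run $i$ define a player for subpassage $i$. Each answer of oracle $i$ is either known or computed from one query to that subpassage. For a query in step 3(b) with index $i$, this player guesses $x-Z_i-\chi\cdot(Z_{i+1}-Z_i)$. Her unused guesses and queries are arbitrary.

Let $\tau_i$ be the number of her rounds before her first correct guess. None of these rounds satisfies (α). By induction,

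$$\mathbf E\min(\tau_i,M_{j-1})\ge(1-\delta_{j-1})M_{j-1}.$$

Outside an event of probability $3M_jp$, we therefore have $\nu_i\ge\nu_{i-1}+\min(\tau_i,M_{j-1})$. The right side never exceeds $M_j$, so

$$\mathbf E\nu_i\ge\mathbf E\nu_{i-1}+(1-\delta_{j-1})M_{j-1}-3M_j^2p.$$

Summing over $i$ and using (8) gives

$$\mathbf E\min(\tau,M_j)\ge(1-\delta_{j-1}-3kM_jp)M_j.$$

Finally, $k\le Q_j^{1/6}$ and $M_j\le nQ_j$. Since $n\ge9$ and $4Q_j^{-2/15}\le1/2$, we have $np\le9(4Q_j^{-2/15})^9$. Thus

$$3kM_jp\le CQ_j^{7/6-6/5}=CQ_j^{-1/30},$$

with $C$ independent of $n$ and $Q_*$. $\square$

*Proof of Lemma 3.1.* An algorithm making $N$ queries to $F$ gives a player at level $J$, as follows.

- Queries with $t<0$ have known answers.
- Queries with $0\le t\le P$ need one query to $G$.
- For a query with $t>P$, the player guesses $x$ and answers as if the well were absent.
- In round $N+1$ she guesses the spatial part of the output.

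If $\tau\ge N+1$, all simulated answers are correct and the output has gradient norm above $c_0$, by Lemma B.2. Lemma C.1 implies $\mathbf P(\tau\ge M_J/2)\ge1/2$. Also,

$$M_J\ge\frac{mQ}{Q_0}\prod_{j\ge1}(1-Q_j^{-1/6})\ge\frac{mQ}{2Q_*^{6/5}}.$$

Hence, for $Q\ge C$, every algorithm with $N\le c\,mQ$ fails with probability at least $1/2$.

It remains to rescale. Take

$$f(z)=\frac{L\lambda^2}{L_0}F(z/\lambda),\qquad\lambda=\frac{L_0\varepsilon}{Lc_0},\qquad Q=\frac{c_0^2T}{3L_0}.$$

Then $f$ satisfies Assumption 2.1, and $\nabla f(z)=(\varepsilon/c_0)\nabla F(z/\lambda)$. We have $m\ge d/54$ for directional queries and $m=1$ for local queries, which proves the lemma. $\square$

## D General Norms

**Lemma D.1.** *Suppose that $\|x\|\ge\alpha\|x\|_2$ on a subspace $E$ with $\dim E\ge10$. If $\alpha^2T\ge C$, then $N_{\rm dir}\ge c\,\alpha^2T\dim E$.*

*Proof.* Apply Lemma 3.1 on $E$ with accuracy $\varepsilon/\alpha$, and compose the function with the orthogonal projection onto $E$. Assumption 2.1 is preserved, and each query reduces to one query on $E$. Every gradient lies in $E$, where Euclidean norm above $\varepsilon/\alpha$ implies norm above $\varepsilon$. $\square$

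### D.1 Proof of Theorem 3.2

The upper bound is (4). For the lower bound, choose an orthonormal basis greedily, as in the Dvoretzky–Rogers lemma. Let $u_i$ maximize $\|u\|$ among Euclidean unit vectors orthogonal to $u_1,\dots,u_{i-1}$, and put $a_i=\|u_i\|$. Then $b=a_1\ge a_2\ge\cdots$, and

$$\|x\|\le a_i\|x\|_2\quad\text{on }\operatorname{span}(u_i,\dots,u_d).\tag{9}$$

For $0\le j\le\log_2d$, let $V_j$ be spanned by the $u_i$ with $2^j\le i<2^{j+1}$. Put

$$\sigma_j=2^{j/2}a_{2^j},\qquad\Sigma=\sum_j\sigma_j.$$

**A sampling distribution.** Choose $j$ with probability $\sigma_j/\Sigma$, and let $s$ be $2^{-j/2}$ times a standard Gaussian vector in $V_j$. Then $\mathbf E\|s\|_2^2\le1$. Writing $x^{(j)}$ for the projection of $x$ on $V_j$, we get from (9)

$$\mathbf E|\langle x,s\rangle|=\frac{\sqrt{2/\pi}}{\Sigma}\sum_ja_{2^j}\|x^{(j)}\|_2\ge\frac{\sqrt{2/\pi}}{\Sigma}\|x\|.$$

Thus $\Gamma\le\frac\pi2\Sigma^2$.

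**A subspace.** Let $c_1$ be the constant of Lemma F.1, and let $j_0$ be the least integer with $2^{j_0}\ge20\kappa^2/c_1$. The terms with $j<j_0$ contribute at most $C\kappa b$ to $\Sigma$. By the assumption on $\Gamma/b^2$, this is at most $\Sigma/2$.

Choose $j\ge j_0$ maximizing $\sigma_j$. Then

$$\sigma_j^2\ge c\,\Gamma/\ln^2d.$$

*Case $j>j_0$.* The space $V_{j-1}$ has dimension $h=2^{j-1}$. Since $\sigma_{j-1}\le\sigma_j$, inequality (9) gives $\|x\|\le\sqrt2\,a_{2^j}\|x\|_2$ on it. By cotype 2, a standard Gaussian vector in $V_{j-1}$ has mean norm at least $\sqrt h\,a_{2^j}/\kappa$. Lemma F.1 provides a subspace $E$ on which $\|x\|\ge\alpha\|x\|_2$, with

$$\dim E\ge\Big\lfloor\frac{c_1h}{2\kappa^2}\Big\rfloor\ge10,\qquad\alpha=\frac{a_{2^j}}{2\kappa}.$$

Hence $\alpha^2\dim E\ge c\sigma_j^2/\kappa^4$.

*Case $j=j_0$.* Take $E=\operatorname{span}(u_1,\dots,u_{10})$. Consider a functional of dual norm one that takes the value $a_i$ at $u_i$. By (9), its restriction to $\operatorname{span}(u_i,\dots,u_d)$ has Euclidean norm at most $a_i$. That restriction must therefore be $a_i\langle u_i,\cdot\rangle$. For $x=\sum_{i\le10}x_iu_i$ this gives

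$$a_i|x_i|\le\Big\|\sum_{l\ge i}x_lu_l\Big\|\le\|x\|+\sum_{l<i}a_l|x_l|.$$

By induction, $\sum_{i\le10}a_i|x_i|\le2^{10}\|x\|$. Since $2^{j_0}\ge10$, we may take $\alpha=2^{-10}a_{2^{j_0}}$. Hence $\alpha^2\dim E\ge c\sigma_j^2/\kappa^2$.

In both cases,

$$\alpha^2\dim E\ge\frac{c\,\Gamma}{\kappa^4\ln^2d}.$$

As $\dim E\le d$, the assumption on $\Gamma T$ gives $\alpha^2T\ge C$. Lemma D.1 finishes the proof. $\square$

### D.2 Proof of Theorem 3.3

*Item 1.* The distribution $\mathcal D^\star$ is supported on the unit sphere and has $\mathbf E_{s\sim\mathcal D^\star}|\langle g,s\rangle|=\|g\|_{\mathcal D}/w$. Thus $\Gamma\le w^2$.

Conversely, let $\mathcal D'$ satisfy Assumption 3.1 for $\|\cdot\|_{\mathcal D}$. Averaging its defining inequality over a standard Gaussian $g$ gives $\mathbf E_{s\sim\mathcal D'}\|s\|_2\ge\mu_{\mathcal D'}w$. Jensen's inequality then gives $\gamma_{\mathcal D'}/\mu_{\mathcal D'}^2\ge w^2$.

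*Item 2.* By Jensen's inequality for the Euclidean norm,

$$\mathbf E\Big\|\sum_ig_ix_i\Big\|_{\mathcal D}=\sqrt{\tfrac2\pi}\;\mathbf E_s\Big(\sum_i\langle x_i,s\rangle^2\Big)^{1/2}\ge\sqrt{\tfrac2\pi}\Big(\sum_i\|x_i\|_{\mathcal D}^2\Big)^{1/2}.$$

So Theorem 3.2 applies with $\kappa=\sqrt{\pi/2}$ and $\Gamma=w^2$.

*Item 3.* A standard Gaussian vector in $\mathbb R^d$ has mean norm $\sqrt{2/\pi}\,w$. Lemma F.1 gives a subspace of dimension at least $\max\{10,cd/\rho^2\}$ on which $\|x\|_{\mathcal D}\ge cw\|x\|_2/\sqrt d$. Apply Lemma D.1. $\square$

## E Importance Sampling: Proof of Theorem 4.1

**Lower bound.** Split the indices into the ten residue classes $I_1,\dots,I_{10}$ modulo $10$. Since the $L_i$ are non-increasing, every class satisfies

$$\sum_{i\in I_l}L_i^{q/2}\ge\sum_{10\mid i}L_i^{q/2}\ge\frac1{10}(\Lambda_q^-)^{q/2}.$$

Define $U:\mathbb R^d\to\mathbb R^{10}$ by $(Ux)_l=\sum_{i\in I_l}\sqrt{L_i}\,x_i$. Let $\phi$ be the random function of Lemma 3.1 in dimension $10$, with smoothness $1$, gap $\Delta$ and accuracy $10\varepsilon/\sqrt{\Lambda_q^-}$. Put $f(x)=\phi(Ux)$.

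For $i\in I_l$ we have $\nabla_if(x)=\sqrt{L_i}\,\nabla_l\phi(Ux)$, so $f$ satisfies Assumption 4.1. Since $1\le q\le2$,

$$\|\nabla f(x)\|_q\ge\frac{\sqrt{\Lambda_q^-}}{10}\|\nabla\phi(Ux)\|_q\ge\frac{\sqrt{\Lambda_q^-}}{10}\|\nabla\phi(Ux)\|_2.$$

The germ of $\phi$ at $Ux$ determines the germ of $f$ at $x$. Lemma 3.1 therefore gives $N_{\rm loc}\ge c\Lambda_q^-\Delta/\varepsilon^2$.

**Upper bound.** We use the solution-free stepsize of [6] with zero momentum. At the current point $z$, draw $i$ with probability $p_i=(L_i/\Lambda_q)^{q/2}$. For a small $\eta>0$, set

$$h=\frac{|f(z+\eta e_i)-f(z)|}{L_i\eta},$$

and let $z^+$ be the best of $z$ and $z\pm he_i$. Each iteration uses three new values.

Write $g=\nabla f(z)$. By Assumption 4.1, $h$ differs from $|g_i|/L_i$ by at most $\eta/2$. Hence

$$f(z^+)\le f(z)-h|g_i|+\frac{L_ih^2}2\le f(z)-\frac{g_i^2}{2L_i}+\frac{L_1\eta^2}8.$$

Jensen's inequality gives

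$$\|g\|_q^2=\Lambda_q\Big(\sum_ip_i\big(g_i^2/L_i\big)^{q/2}\Big)^{2/q}\le\Lambda_q\sum_i\frac{p_ig_i^2}{L_i}.$$

Take expectations and sum over $K$ iterations. A uniformly chosen iterate $\bar z$ then satisfies

$$\mathbf E\|\nabla f(\bar z)\|_q^2\le\frac{2\Lambda_q\Delta}K+\frac{\Lambda_qL_1\eta^2}4.$$

For $K=\lceil12\Lambda_q\Delta/\varepsilon^2\rceil$ and small enough $\eta$, this is at most $\varepsilon^2/3$. Markov's inequality proves the upper bound.

Finally, if the first nine terms carry at most half of the sum, then $\Lambda_q^-\ge\Lambda_q/4$. $\square$

## F Auxiliary Results

**Lemma F.1 (Dvoretzky–Milman theorem; see [9]).** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let a norm on a Euclidean space $V$ of dimension $h$ satisfy $\|x\|\le a\|x\|_2$. Let $M$ be the mean norm of a standard Gaussian vector in $V$. Then $V$ has a subspace of dimension at least $\lfloor c_1M^2/a^2\rfloor$ on which*

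$$\|x\|\ge\frac{M}{2\sqrt h}\|x\|_2.$$
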